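# Out-of-Distribution Generalization without a Common Invariant Generator

Claude

*Autonomous unpublished manuscript*

## Abstract

Out-of-distribution (OOD) generalization asks for the predictor with the smallest worst-environment risk. Koyama and Yamaguchi proved that the Maximal Invariant Predictor (MIP) achieves this when some invariant feature is controllable and a single invariant feature generates all the others. We determine when the second assumption can be removed. Under an overlap condition, the answer is governed by the set $S$ of possible label posteriors. MIP is OOD optimal whenever $S$ is *flat*, which covers additive noise and invertible label noise. For finite labels this condition is also necessary. For arbitrary labels, some training-based rule is always OOD optimal if and only if $S$ is *one-way*, and a single rule, choosing a *dominant* invariant feature, works for every such $S$. Finally, for finite labels and unrestricted $S$, the excess worst-case log loss of MIP is at most quadratic in the size of the input shift, and no rule has a better rate.

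## 1 Introduction

A predictor is usually fitted in a few environments and then used in others, where the correlations it has learned may weaken or reverse. If $L_\epsilon(f)$ is the risk of $f$ in environment $\epsilon$, the OOD problem is to find

$$\arg\min_f\ \sup_\epsilon L_\epsilon(f). \tag{1}$$

The worst environment is typically unobserved, so (1) cannot be optimized directly. Following a suggestion of Huszár (2019), Koyama & Yamaguchi (2020), henceforth KY, study the surrogate

$$\arg\max_{\Phi\in\mathcal I}\ I(Y;\Phi), \tag{2}$$

where $\mathcal I$ is the set of features given which the law of $Y$ does not depend on the environment. A solution of (2) is called a MIP. Their main theorem (Theorem 3.6 there) shows that a MIP solves (1) under two assumptions:

- **(C)** Some invariant feature is *controllable*: any environment can be modified, keeping the law of that feature, so that the rest of the input becomes uninformative.
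- **(G)** One invariant feature, a *generator*, determines all invariant features.

Assumption (G) is very restrictive. Appending one independent fair bit to the input makes it false, unless the whole input is already invariant (Appendix A). This raises two questions. When is MIP optimal without (G)? When it is not, can another way of choosing among invariant features succeed? Our contributions are as follows.

1. We prove a generalization of the KY theorem in which (G) is replaced by overlap and a condition on the label mechanism. For finite labels, this condition is necessary and sufficient for MIP.
2. We introduce **dominant invariant features**, and prove that they solve (1) for every family of label posteriors for which any rule can.
3. For the remaining classification problems, we bound the excess risk of MIP and give a lower bound of the same order for all rules.
4. We give an explicit objective that finds the optimal predictor when its posterior takes finitely many values.

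Section 2 fixes the setting and Section 3 states the theory. Section 4 presents the objective, and Section 5 treats standard models. Proofs are in the appendix.

## 2 Notations and Problem Setting

**Notation.** All spaces are standard Borel, and $\mathcal P(\mathcal Y)$ is the space of laws on the label space $\mathcal Y$. Expectations of random laws are taken setwise. Two measures are *equivalent*, written $\mu\sim\mu'$, if they have the same null sets. A *feature* is a Borel function of the input $X$. A feature $\Phi$ *determines* $\Psi$ if $\Psi$ is almost surely a Borel function of $\Phi$. Logarithms are natural, and $H$ is Shannon entropy.

**Formal problem statement.** Environment $\epsilon$ has a law $P_\epsilon$ of $(X,Y)$, with input marginal $P_\epsilon^X$. The training law $P$ is a mixture of some or all environments. Expectations, informations and null sets refer to $P$ unless stated otherwise. We assume $P_\epsilon^X\ll P^X$, so that a predictor defined $P$-almost surely has a well-defined risk in each environment.

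The risk is $L_\epsilon(f)=\mathbb E_\epsilon[\ell(f(X),Y)]$. We allow any loss $\ell\ge0$ with a measurable Bayes act $a(v)\in\arg\min_b\int\ell(b,y)\,v(dy)$ for the posteriors $v$ that occur. This includes the 0–1 loss and the Bregman losses, for which $a(v)$ is the mean of $v$. A solution of (1) is *OOD optimal*.

Our converse results use *strictly proper* losses, where the prediction is a law and $v$ is the unique Bayes act for $v$. A bounded one always exists: take a weighted sum of Brier scores over a countable generating algebra.

**Invariance assumption.** A feature $\Phi$ belongs to $\mathcal I$ if there is a $\mathcal P(\mathcal Y)$-valued function $q_\Phi$ of $\Phi$, its *posterior*, with

$$\mathbb E_\epsilon\big[h(\Phi)\,(1_C(Y)-q_\Phi(C))\big]=0 \tag{3}$$

for all $\epsilon$, bounded Borel $h$ and Borel $C$. Since (3) is linear in the law, it passes to mixtures and linear combinations of environments. We put $f_\Phi=a(q_\Phi)$.

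As in (2), the set $\mathcal I$ is taken as given. A **selection rule** is any map from $\mathcal I$, $P$ and the laws of the training environments to a predictor. All results concern population quantities.

## 3 Theory

### 3.1 Related theoretical works

Rojas-Carulla et al. (2018) prove minimax optimality of a specified invariant subset. Kühne, Schur & Peters (2026) do so for the stable blanket of a causal graph, under assumptions that include a version of controllability. These results certify a given feature. Our question is whether it can be picked out among all measurable invariant features.

On that question, Toyota & Fukumizu (2024) treat the family of all environments that share one conditional law. They show that every continuous invariant feature factors through the conditioning variable, which is a form of (G). Liu et al. (2021) study MIP with additive noise independent of the whole input, whereas we need independence only from the invariant feature. Kamath et al. (2021) show by example that the training loss can prefer the wrong invariant predictor. We know of no earlier characterization of when selection is possible without (G).

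### 3.2 Maximal and dominant invariant predictors

**Definition 3.1.** Let $\Phi\in\mathcal I$. An environment is *neutral* for $\Phi$ if $X\perp Y\mid\Phi$ in it. The feature $\Phi$ is

- *controllable* if, for every environment, some neutral environment gives $\Phi$ the same law;
- *covering* if every input event of positive $P$-probability has positive probability in some neutral environment.

The first property is KY's condition in the form that their proof uses. The second is our overlap condition. It holds, for example, if one neutral environment has an input law equivalent to $P^X$. No neutral environment needs to be observed in training.

**Definition 3.2.** A feature $\Phi\in\mathcal I$ is *dominant* if for every $\Psi\in\mathcal I$ there is an input law $\mu\sim P^X$ with

$$\mathbb E_\mu[q_\Phi\mid\Psi]=q_\Psi. \tag{4}$$

In words, after a reweighting of the inputs, any other invariant posterior is an average of this one. Dominance depends only on $\mathcal I$ and $P$, so choosing a dominant feature is a selection rule.

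**Lemma 3.3.** *Every generator is dominant. Every covering invariant feature is dominant.*

We next introduce two properties of a family of posteriors. For a law $\nu$ on $\mathcal P(\mathcal Y)$, write

$$\bar\nu=\int v\,\nu(dv),\qquad J(\nu)=\int \mathrm{KL}(v\|\bar\nu)\,\nu(dv).$$

These are the label marginal and the mutual information of a feature whose posterior has law $\nu$.

**Definition 3.4.** Let $S\subseteq\mathcal P(\mathcal Y)$ be Borel.

- $S$ is *flat* if $\bar\nu_0=\bar\nu_1$ implies $J(\nu_0)=J(\nu_1)$ for all laws $\nu_0,\nu_1$ on $S$.
- A *two-way martingale* in $S$ is an $S$-valued pair $(V,V')$ such that $\mathbb E[V'\mid V]=V$ and the laws of $(V,V')$ and $(V',V)$ are equivalent. The set $S$ is *one-way* if every such pair has $V=V'$ almost surely.

A flat set is one-way: compare the law of $V'$ given $V=v$ with the point mass at $v$. Section 5 gives simple tests for both properties.

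To include the KY theorem, we allow $S$ to vary with a further feature. Call a feature $Z$ a *base* if, for every $\Psi\in\mathcal I$, some invariant feature determines $(\Psi,Z)$. A constant is always a base, and so is a generator.

**Theorem 3.5 (main theorem).** *Let $\Phi$ be a dominant invariant feature that determines a controllable one. Let $Z$ be a base, and suppose $q_\Phi\in S_Z$ almost surely, where the $S_z$ are the sections of a Borel set.*

**(a)** *If every $S_z$ is flat and $I(Y;\Phi)<\infty$, then $\Phi$ is a MIP and every MIP $\Psi$ has $q_\Psi=q_\Phi$.*

**(b)** *If every $S_z$ is one-way, then every dominant $\Psi$ has $q_\Psi=q_\Phi$.*

*In both cases $f_\Psi$ is OOD optimal, for all the losses of Section 2 simultaneously.*

The KY theorem, with the information understood to be finite, is the case of (a) where $\Phi=Z$ is the generator and each $S_z$ is a single point.

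At the other extreme, take $Z$ constant. Call a problem an **$S$-problem** if it has a controllable, covering invariant feature whose posterior lies in $S$. By Lemma 3.3, the theorem applies to $S$-problems with no assumption on how the invariant features relate to each other. The learner does not need to know $S$.

For example, suppose that a photograph reveals the species of an animal and that an annotator mislabels species through a fixed invertible confusion matrix. Then $S$ is flat. If the species is controllable and covering, MIP is optimal however many unrelated invariant features the photographs contain.

Covering cannot simply be dropped (Appendix A). The conditions on $S$ cannot be weakened either.

**Theorem 3.6 (converse).** *Let $S$ be Borel, and fix a bounded strictly proper loss, or the log loss if $\mathcal Y$ is finite.*

**(a)** *If two laws on $S$ satisfy $\bar\nu_0=\bar\nu_1$ and $J(\nu_0)<J(\nu_1)<\infty$, there is an $S$-problem with two environments in which no MIP is OOD optimal.*

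**(b)** *If $S$ is not one-way, there are two $S$-problems with the same training environments, the same $P$ and the same $\mathcal I$, but no common OOD optimal predictor. Each has six environments with equivalent input laws. In each, every feature invariant across the training environments belongs to $\mathcal I$.*

**Corollary 3.7.** *For such a loss, some selection rule solves all $S$-problems if and only if $S$ is one-way, and then choosing any dominant feature does so. For finite $\mathcal Y$, MIP solves all $S$-problems if and only if $S$ is flat.*

### 3.3 Unrestricted posteriors

When $S$ is not one-way, some error is unavoidable. For classification, MIP has the smallest possible order of error.

**Theorem 3.8.** *Let $|\mathcal Y|=m$ with $2\le m<\infty$, and use the log loss. Let $\Phi$ be controllable, and suppose that some mixture $Q$ of its neutral environments satisfies*

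$$\chi^2(P_\epsilon^X\|Q^X)\le\tau^2\quad\text{for all }\epsilon. \tag{5}$$

**(a)** *Every $\Psi\in\mathcal I$ with $I(Y;\Psi)\ge I(Y;\Phi)$, in particular every MIP, satisfies*

$$\sup_\epsilon L_\epsilon(q_\Psi)-\inf_f\sup_\epsilon L_\epsilon(f)\le6\tau^2\log^2m.$$

**(b)** *There is an absolute constant $c>0$ with the following property. For each $\tau\in(0,1]$ there are two such problems, with binary labels and the same training environment and $\mathcal I$, such that every predictor has excess worst-case risk at least $c\tau^2$ in one of them.*

Condition (5) involves only the unlabeled inputs. It places no bound on the change in $P_\epsilon(Y\mid X)$. We do not claim that the dependence on $m$ is sharp.

## 4 An Objective for Finitely Many Posterior Values

Dominance is defined by pairwise comparisons. When the posterior takes finitely many values, one can instead replace the information in (2) by a more sharply curved score:

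$$\arg\max_{\Psi\in\mathcal I}\ \mathbb E\sum_{y\in\mathcal Y}e^{\lambda q_\Psi(y)}. \tag{6}$$

This amounts to minimizing the Bregman loss with potential $\sum_ye^{\lambda v_y}$ under the invariance constraint. It therefore changes only the training loss.

**Proposition 4.1.** *Let $\mathcal Y$ be finite and $\Phi$ controllable. Suppose that, for each $y$, distinct values of $q_\Phi(y)$ differ by at least $\gamma>0$. Suppose also that a mixture $Q$ of neutral environments satisfies $c\le dP^X/dQ^X\le Kc$ for some $c>0$. If $\lambda>2(K-1)/\gamma$, then $\Phi$ solves (6), and every solution has posterior $q_\Phi$ and is OOD optimal.*

## 5 Examples

### 5.1 Classification

**Proposition 5.1.** *Let $\mathcal Y$ be finite.*

**(a)** *$S$ is flat if and only if $\mathrm{KL}(v\|c)$ is constant over $v\in S$ for some strictly positive law $c$. In particular, linearly independent sets are flat.*

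**(b)** *$S$ is one-way if and only if every nonempty $T\subseteq S$ contains a point $v\notin\mathrm{conv}(T\setminus\{v\})$. In particular, finite sets are one-way.*

For binary labels, identify $S$ with a subset of $[0,1]$. Corollary 3.7 then reads as follows.

| Posterior set $S$ | MIP solves all $S$-problems | Some rule does |
|---|---|---|
| At most two points | yes | yes |
| More than two points, but no strictly increasing sequence indexed by $\mathbb Z$ | no | yes |
| Contains such a sequence | no | no |

If the image determines the digit, both Colored MNIST and KY's main Extended Colored MNIST setting have $S=\{1/4,3/4\}$, which falls in the first row.

### 5.2 Regression

**Proposition 5.2.**

**(a)** *If $N\in\mathbb R^d$ has a density $p$ with $\mathbb E|\log p(N)|<\infty$, the laws of $\theta+N$, $\theta\in\mathbb R^d$, form a flat set.*

**(b)** *If a nonconstant real $N$ has all moments finite, the laws of $\theta+\sigma N$, with $\theta\in\mathbb R$ and $\sigma>0$, form a one-way set.*

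**(c)** *The Gaussian location–scale family satisfies the hypothesis of Theorem 3.6(a). The Cauchy location–scale family is not one-way.*

Thus, for a controllable and covering $\Phi$ with $N\perp\Phi$, MIP solves the model $Y=\theta(\Phi)+N$ whenever the information is finite. For $Y=\theta(\Phi)+\sigma(\Phi)N$ with Gaussian noise, MIP can fail but every dominant feature succeeds. With Cauchy noise, no rule always succeeds.

## 6 Other Related Works

Invariant posteriors are predictors that are calibrated in every environment (Wald et al., 2021). With $\mu=P^X$, relation (4) is a version of the refinement order of DeGroot & Fienberg (1983). Allowing an equivalent measure is an idea from arbitrage theory. For finite labels, the theorem of Dalang, Morton & Willinger (1990) says that (4) has a solution exactly when no payoff $\langle h(\Psi),q_\Phi-q_\Psi\rangle$ is almost surely nonnegative and positive with positive probability. Our proofs do not use this equivalence.

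Arguments from extreme forecast values appear in work on compatible experts (Dawid, DeGroot & Mortera, 1995; Gallow, 2018). The relative-interior construction in Appendix C is similar to one in Shmaya & Yariv (2016). Flatness is implied by identifiability of mixtures (Teicher, 1961). The moment argument for Proposition 5.2(b) is related to tail bounds for perpetuities (Goldie & Grübel, 1996).

# Appendix

## A Why replace the generator by covering?

**Proposition A.1.** *Let $X=(X_0,U)$, where in every environment $U$ is a fair bit independent of $(X_0,Y)$. Suppose that some function $\Phi$ of $X_0$ is invariant. Then (G) implies $X\in\mathcal I$.*

*Proof.* For each Borel $C$, the bit $U\oplus1_C(X_0)$ is fair and independent of $(X_0,Y)$. Hence $(\Phi,U\oplus1_C(X_0))\in\mathcal I$. A generator therefore determines $U$ (take $C=\emptyset$) and every $1_C(X_0)$. Using a countable separating family of sets $C$, it determines $X$. □

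**Example A.2 (failure without covering).** Let $Y$ be a fair bit and $X=(V,W)$. In environment 0, $W=*$ and $V$ is $Y$ flipped with probability $1/4$. In environment 1, with probability $1/2$ we have $V=W=Y$, and otherwise $W=*$ and $V$ is an independent fair bit. Let $P$ be the equal mixture.

Both $V$ and $W$ are invariant, and $V$ is controllable with the flat posterior set $\{1/4,3/4\}$. For the log loss, an OOD optimal predictor must agree with $q_V$ at $(0,*)$ and $(1,*)$. If it is the posterior of an invariant feature, (3) in environment 1 forces the level sets to be $\{(v,*),(v,v)\}$. So the feature is $V$ up to relabeling. But $I(Y;V)<0.19\log2$ and $I(Y;W)=0.25\log2$, so no MIP is OOD optimal.

## B Proof of the Main Results

### B.1 Preliminaries

The first assertion below is essentially Proposition 3.1 of KY.

**Lemma B.1.** *If $\Phi\in\mathcal I$ determines a controllable feature $\Gamma$, then $f_\Phi$ is OOD optimal. Suppose further that the loss is strictly proper, and that $\sup_\epsilon L_\epsilon(q_\Gamma)$ is finite and attained in a neutral environment with input law equivalent to $P^X$. Then $q_\Gamma$ is the only OOD optimal predictor.*

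*Proof.* Given $\epsilon$, let $\tilde\epsilon$ be neutral for $\Gamma$ with the same law of $\Gamma$, and hence of $(\Gamma,Y)$. For every $f$,

$$L_\epsilon(f_\Phi)\le L_\epsilon(f_\Gamma)=L_{\tilde\epsilon}(f_\Gamma)\le L_{\tilde\epsilon}(f).$$

The first inequality holds because $f_\Phi$ is Bayes among functions of $\Phi$. The last holds because $f_\Gamma$ is Bayes among functions of $X$ in $\tilde\epsilon$. Taking suprema proves optimality.

For uniqueness, an optimal predictor must attain the Bayes risk in the stated neutral environment. Strict propriety forces it to equal $q_\Gamma$ almost surely. □

*Proof of Lemma 3.3.* For a generator, (4) holds with $\mu=P^X$ by the tower rule.

Let $\Phi$ be covering. Among countable families of neutral environments, choose one that maximizes the $P^X$-measure of $\bigcup_\epsilon\{dP_\epsilon^X/dP^X>0\}$. The union of a maximizing sequence of families attains the maximum, and covering forces the maximum to be 1. A mixture $Q$ of this family with positive weights has $Q^X\sim P^X$ and $Q(Y\in\cdot\mid X)=q_\Phi$. For $\Psi\in\mathcal I$, (3) gives $q_\Psi=Q(Y\in\cdot\mid\Psi)=\mathbb E_Q[q_\Phi\mid\Psi]$. □

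### B.2 Proof of Theorem 3.5

Suppose that an invariant $\Phi^+$ determines a dominant $\Phi$. Then (4) gives $q_{\Phi^+}=\mathbb E_\mu[q_\Phi\mid\Phi^+]=q_\Phi$, so $\Phi^+$ is also dominant and has the same information. Since $Z$ is a base, we may therefore assume that every dominant feature below determines $Z$. Write $q=q_\Phi$. By Lemma B.1, OOD optimality follows once the posteriors are shown to be equal.

**(a)** We use the compensation identity, which is the chain rule for relative entropy and holds in $[0,\infty]$:

$$\int\mathrm{KL}(v\|r)\,\nu(dv)=J(\nu)+\mathrm{KL}(\bar\nu\|r). \tag{7}$$

Let $\Psi\in\mathcal I$. Choose $\Psi^+\in\mathcal I$ determining $(\Psi,Z)$, and put $g=q_{\Psi^+}$. Choose $\mu\sim P^X$ with $\mathbb E_\mu[q\mid\Psi^+]=g$. Let $\kappa$ be the conditional law of $q$ given $\Psi^+$ under $\mu$. Then $\kappa(S_Z)=1$ and $\bar\kappa=g$. These identities hold $\mu$-almost surely, and hence $P$-almost surely.

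Now work under $P$. Let $\nu_z$ be the law of $q$ given $Z=z$, and let $\tilde\nu_z=\mathbb E[\kappa\mid Z=z]$. For almost every $z$, both are laws on $S_z$. Their barycenters are $\mathbb E[q\mid Z=z]$ and $\mathbb E[g\mid Z=z]$. Both equal $P(Y\in\cdot\mid Z=z)$, because $\Phi$ and $\Psi^+$ determine $Z$.

Take $r$ to be the law of $Y$. By flatness and (7), the function $\mathrm{KL}(\cdot\|r)$ has the same integral under $\nu_z$ and $\tilde\nu_z$. Averaging over $z$ and applying (7) to $\kappa$,

$$\begin{aligned}I(Y;\Phi)&=\mathbb E\int\mathrm{KL}(v\|r)\,\kappa(dv)\\&=\mathbb E[J(\kappa)]+I(Y;\Psi^+)\\&=\mathbb E[J(\kappa)]+\mathbb E[\mathrm{KL}(g\|q_\Psi)]+I(Y;\Psi).\end{aligned}$$

Hence $\Phi$ is a MIP. If $\Psi$ is also a MIP, finiteness forces the first two terms of the last line to vanish. The first then makes $\kappa$ the point mass at $g$, so $q=g$ under $\mu$ and thus under $P$. The second gives $g=q_\Psi$.

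**(b)** Let $\Psi$ be dominant and put $g=q_\Psi$. Applying (4) in both directions and using the tower rule, we find $\mu,\mu'\sim P^X$ with

$$\mathbb E_\mu[q\mid Z,g]=g,\qquad\mathbb E_{\mu'}[g\mid Z,q]=q.$$

Let $\kappa$ and $\kappa'$ be the conditional laws of $q$ given $(Z,g)$ under $\mu$ and $\mu'$. Almost surely, both are carried by $S_Z$ and $\bar\kappa=g$. Bayes' formula also gives $\kappa\sim\kappa'$ almost surely.

Draw $X$ from $\mu'$, put $V=q$, and draw $V'$ from $\kappa$ given $X$. Then

$$\mathbb E[V'\mid Z,V]=\mathbb E_{\mu'}[g\mid Z,q]=V.$$

Given $(Z,g)$, the pair $(V,V')$ has law $\kappa'\otimes\kappa$, which is equivalent to the law $\kappa\otimes\kappa'$ of $(V',V)$. Integrating out $g$ preserves this equivalence. So for almost every $z$, the pair given $Z=z$ is a two-way martingale in $S_z$, and therefore $V=V'$.

A product measure carried by the diagonal is a point mass. Thus $\kappa$ is the point mass at its barycenter $g$, and $q=g$. □

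### B.3 Proof of Theorem 3.6

**(a)** Put $r=\bar\nu_0=\bar\nu_1$. For $t\in(0,1)$, let $\nu=(1-t)\nu_0+t\nu_1$. The input is $X=(V,W)\in S\times(S\cup\{*\})$. Define $g(w)=(1-t)w+tr$ for $w\in S$, and $g(*)=r$.

- *Environment 0.* With probability $1-t$, draw $V$ from $\nu_0$ and set $W_0=*$. Otherwise draw $V$ from $\nu_1$ and set $W_0=V$. Independently, let $W=W_0$ with probability $1-t$, and otherwise let $W$ be an independent copy of $W_0$. Draw $Y$ from $V$.
- *Environment 1.* Draw $W$ from $\nu_1$ and $Y$ from $g(W)$, so that $Y$ has law $r$. Then draw $V$ from its conditional law given $Y$ in environment 0.

Let $P=tP_0+(1-t)P_1$. The pair $(V,Y)$ has the same law in both environments, and environment 0 is neutral for $V$. So $V$ is invariant and controllable, with $q_V=V$. In both environments the posterior given $W$ is $g(W)$, so $W\in\mathcal I$.

To check covering, note that in environment 1 we have $I(V;W)\le I(V;Y)=J(\nu)<\infty$. Hence $P_1^X\ll\nu\otimes\nu_1$. Also $P_0^X\ge t^2\,\nu\otimes\nu_1$, so $P_0^X\sim P^X$. By Lemma B.1, $V$ is the only OOD optimal predictor.

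As $t\to0$,

$$I(Y;V)=(1-t)J(\nu_0)+tJ(\nu_1)\to J(\nu_0).$$

On the other hand, $I(Y;W)\ge(1-t)\int\mathrm{KL}(g(w)\|r)\,\nu_1(dw)$. By lower semicontinuity of KL and Fatou's lemma, its lower limit is at least $J(\nu_1)$. For small $t$, therefore, no feature with posterior $V$ is a MIP.

**(b)** Let $(V,V')$ be a two-way martingale in $S$ with $V\ne V'$ with positive probability. The input is $X=(A,B)\in S^2$. Define three laws:

| Law | $(A,B)$ | Law of $Y$ given $X$ |
|---|---|---|
| $Q_A$ | $(V',V)$ | $A$ |
| $Q_B$ | $(V,V')$ | $B$ |
| $Q_0$ | $(V,V)$ | $A=B$ |

By the martingale property, under each of them the posterior given $A$ is $A$ and the posterior given $B$ is $B$. Put

$$P_{s,t}=sQ_A+tQ_B+(1-s-t)Q_0.$$

The law of $A$ depends only on $s$, and $P_{s,0}$ is neutral for $A$. The law of $B$ depends only on $t$, and $P_{0,t}$ is neutral for $B$.

Let $D=\{1/6,1/3\}$. The training environments are indexed by $D\times D$, and $P$ is their uniform mixture. The first problem has environments indexed by $D\times(D\cup\{0\})$, and the second by $(D\cup\{0\})\times D$.

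Since $Q_A^X\sim Q_B^X$, all these input laws are equivalent. Hence $A$ is controllable and covering in the first problem, and $B$ is in the second. Every $P_{s,t}$ is a linear combination of the four training laws. By (3), in both problems $\mathcal I$ equals the set of features invariant across training.

By Lemma B.1, the unique optimal predictors are $A$ and $B$ respectively. They differ with positive probability. □

### B.4 Proof of Theorem 3.8

**(a)** We use Theorems 1 and 2 of Reeb & Wolf (2015), which give, for any laws $v,u$ on $m$ points,

$$(H(v)-H(u))^2\le C\,\mathrm{KL}(v\|u),\qquad C=3\log^2m.$$

Put $U=H(q_\Psi)-H(q_\Phi)$, and let $\|\cdot\|$ be the norm of $L^2(Q)$. Invariance gives $L_\epsilon(q_\Psi)-L_\epsilon(q_\Phi)=\mathbb E_\epsilon U$, and the same holds for mixtures. Since $Q(Y\in\cdot\mid X)=q_\Phi$,

$$\mathbb E_QU=\mathbb E_Q\,\mathrm{KL}(q_\Phi\|q_\Psi)\ge\|U\|^2/C.$$

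By (5) and Cauchy–Schwarz, $|\mathbb E_\epsilon U-\mathbb E_QU|\le\tau\|U\|$. Averaging gives the same bound for $P$. The hypothesis on $\Psi$ says that $\mathbb E_PU\le0$. Thus $\|U\|^2/C\le\mathbb E_QU\le\tau\|U\|$, so $\|U\|\le C\tau$.

It follows that $\mathbb E_\epsilon U\le2\tau\|U\|\le2C\tau^2$ for every $\epsilon$. Lemma B.1 completes the proof.

**(b)** *Construction.* Put $\delta=\frac1{10}\log(1+\tau)$, $v_n=(1+e^{-n\delta})^{-1}$ and $p=v_1$. Define a Markov kernel on $\mathbb Z$ by

$$R(n,n+1)=pv_n+(1-p)(1-v_n)=1-R(n,n-1).$$

Then $R(n,n+1)v_{n+1}=pv_n$ and $R(n,n-1)v_{n-1}=(1-p)v_n$, so $\sum_kR(n,k)v_k=v_n$.

Inputs are pairs $X=(A,B)$ of adjacent integers. For a law $\eta$ on $\mathbb Z$, draw $N$ from $\eta$, then $N'$ from $R(N,\cdot)$, then $Y$ from $\mathrm{Bernoulli}(v_{N'})$. Let $Q_A^\eta$ be the resulting law with $X=(N',N)$, and $Q_B^\eta$ the law with $X=(N,N')$. Under all these laws, $A$ has posterior $v_A$ and $B$ has posterior $v_B$.

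Let $\beta(n)\propto e^{-\delta|n|}$, and set

$$P=\tfrac12\big(Q_A^{\beta R}+Q_B^{\beta R}\big),\qquad\pi=\tfrac12(\beta+\beta R).$$

Obtain $\pi_k$ from $\pi$ by multiplying the mass at $k$ by $e^\delta$ and renormalizing. Problem A has environments $P$, $Q_A^\pi$ and all $Q_A^{\pi_k}$, $k\in\mathbb Z$. Problem B is defined symmetrically. In both, $P$ is the only training environment.

Under $P$, each coordinate has law $\frac12(\beta R+\beta R^2)=\pi R$. Thus $A$ is controllable in problem A, and $B$ in problem B.

*Size of the shift.* Both $2R(n,n\pm1)$ and $\beta(n\pm1)/\beta(n)$ lie in $[e^{-\delta},e^\delta]$. So $\beta R$ and $\pi$ are within a factor $e^{2\delta}$ of $\beta$, and each $\pi_k$ is within a factor $e^{3\delta}$. Every input law is therefore within a factor $e^{5\delta}$ of the law $\omega(a,b)=\beta(b)/2$. Since $e^{10\delta}-1=\tau$, (5) holds with $Q$ any neutral environment.

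*The invariant sets agree.* Let $E$ be a nonempty level set of an invariant feature in problem A, with posterior $u$. The point mass at $k$ is a linear combination of $\pi$ and $\pi_k$. So (3) holds under $Q_A^\eta$ with $\eta$ this point mass, a law carried by the two-point set $\{B=k\}$.

If $E$ contains both of these points, then $u=v_k$. If it contains only $(a,k)$, then $u=v_a$. Hence $u=v_n$ for a single $n$, and $E$ consists of a subset of $\{A=n\}$ together with all or none of $\{B=n\}$.

Under $P$, the set $\{B=n\}$ has posterior $v_n$, while a single point $(n,b)$ has posterior strictly between $v_n$ and $v_b$. So $E$ also contains all or none of $\{A=n\}$.

Conversely, a feature is invariant if each of its level sets is, for some $n$, one of $\{A=n\}$, $\{B=n\}$ and their union. This description is symmetric in $A$ and $B$, so the two problems have the same $\mathcal I$.

*Excess risk.* In each environment $\epsilon$ of problem A other than $P$, Pinsker's inequality gives

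$$L_\epsilon(f)\ge L_\epsilon(v_A)+2e^{-5\delta}\,\mathbb E_\omega(f-v_A)^2.$$

The supremum of $L_\epsilon(v_A)$ over these environments is the minimax value. The same argument applies to problem B. The two excess risks of any $f$ therefore sum to at least $e^{-5\delta}\mathbb E_\omega(v_A-v_B)^2$.

The logistic function has slope above $1/10$ on $[-2,2]$, so $|v_A-v_B|\ge\delta/10$ when $|B|\le1/\delta$. Also $\beta(|n|>1/\delta)\le2e^{-1}/(1+e^{-\delta})<3/5$. The sum is thus at least $e^{-5\delta}\delta^2/250$. Since $\tau/15\le\delta\le1/10$, the claim follows. □

## C Proofs for the Objective and the Examples

### C.1 Proof of Proposition 4.1

Fix $\Psi\in\mathcal I$ and a label $y$. Put $s=q_\Phi(y)$, $u=q_\Psi(y)$ and $\Delta=e^{\lambda s}-e^{\lambda u}$. As in Lemma 3.3, $\mathbb E_Q[s\mid\Psi]=u$. Hence

$$M:=\mathbb E_Q[(s-u)_+\mid\Psi]=\mathbb E_Q[(u-s)_+\mid\Psi].$$

Where $M=0$, we have $s=u$ almost surely. Where $M>0$, let $u+x/\lambda$ and $u-z/\lambda$ be the nearest values of $s$ strictly above and below $u$. Then $x+z\ge\lambda\gamma$. Convexity of the exponential gives

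$$\mathbb E_Q[\Delta_+\mid\Psi]\ge\lambda Me^{\lambda u}\,\frac{e^x-1}{x},\qquad\mathbb E_Q[\Delta_-\mid\Psi]\le\lambda Me^{\lambda u}\,\frac{1-e^{-z}}{z}.$$

The ratio of the two right-hand sides is at least $(1+x/2)(1+z/2)\ge1+\lambda\gamma/2>K$. Therefore

$$\mathbb E_P\Delta\ge c\,(\mathbb E_Q\Delta_+-K\,\mathbb E_Q\Delta_-)\ge0,$$

and the last inequality is strict unless $s=u$ almost surely. Sum over $y$ and apply Lemma B.1. □

### C.2 Proof of Proposition 5.1

**(a)** We have $J(\nu)=H(\bar\nu)-\int H\,d\nu$. So $S$ is flat if $H(v)=\langle\alpha,v\rangle$ on $S$ for some vector $\alpha$.

If no such $\alpha$ exists, linear algebra gives a finite relation $\sum_it_iv_i=0$ in $S$ with $\sum_it_iH(v_i)\ne0$. Summing coordinates shows that $\sum_it_i=0$. The normalized positive and negative parts of $(t_i)$ are then two laws with the same barycenter and different $J$. They have finite support, so the counterexample of Theorem 3.6(a) can be taken with finitely many inputs, and a MIP exists in it.

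Finally, $\mathrm{KL}(v\|c)=-H(v)-\langle\log c,v\rangle$. Thus $H$ agrees with a linear function on $S$ exactly when $\mathrm{KL}(\cdot\|c)$ is constant on $S$ for some positive $c$; given $\alpha$, take $c_y\propto e^{-\alpha_y}$.

**(b)** Call a nonempty set *hollow* if each of its points lies in the convex hull of the others. We show that $S$ carries a nontrivial two-way martingale exactly when it has a hollow subset.

Given a nontrivial two-way martingale, condition on $V\ne V'$. This preserves both defining properties. Let $R(v,\cdot)$ be the law of $V'$ given $V=v$. Let $T_0$ be the set of $v\in S$ for which $R(v,\cdot)$ has barycenter $v$ and no atom at $v$, and put

$$T_{n+1}=\{v\in T_n:R(v,T_n)=1\}.$$

The laws of $V$ and $V'$ are equivalent, so every $T_n$ has full measure by induction. Hence $T=\bigcap_nT_n$ is nonempty, and each $v\in T$ is the barycenter of a law on $T\setminus\{v\}$. In finite dimensions, the barycenter of a law on a set belongs to the convex hull of that set. So $T$ is hollow.

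Conversely, a hollow set has a countable hollow subset: start from one point and repeatedly add finitely many points representing each point already chosen. Take a countable hollow $T\subseteq S$ of minimal affine dimension.

Every $v\in T$ lies in the relative interior of $\mathrm{conv}\,T$. Otherwise, intersecting $T$ with a proper supporting hyperplane at $v$ would give a hollow set of smaller dimension.

Let $\nu$ charge every point of $T$. For each $v\in T$, there is $t>0$ such that $w=v+t(v-\bar\nu)\in\mathrm{conv}\,T$. Then $v=(w+t\bar\nu)/(1+t)$ is the barycenter of a law $R(v,\cdot)$ on $T$ that charges every point. Draw $V$ from $\nu$ and $V'$ from $R(V,\cdot)$. This martingale charges every point of $T^2$, so it is two-way and nontrivial. □

### C.3 Proof of Proposition 5.2

**(a)** Represent $\nu$ by a random location $\theta$ independent of $N$, and let $\bar p$ be the density of $Y=\theta+N$. Then $J(\nu)=\mathbb E[\log p(N)]+\mathbb E[-\log\bar p(Y)]$. The first term is a finite constant, and the second depends only on $\bar\nu$.

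**(b)** Standardize $N$ to have mean 0 and variance 1. For each integer $k\ge2$, let $c_k=\min_b\mathbb E|N-b|^k\in(0,\infty)$, attained at $b_k$. Let $(V,V')$ be a two-way martingale with parameters $(\theta,\sigma)$ and $(\theta',\sigma')$. Integrating $|y-\theta-\sigma b_k|^k$ against both sides of $V=\mathbb E[V'\mid V]$ gives

$$\sigma^kc_k\ge c_k\,\mathbb E[(\sigma')^k\mid V].$$

Letting $k\to\infty$ shows that $\sigma'\le\sigma$ almost surely. The swapped pair has the same null sets, so $\sigma'=\sigma$. The variance identity $\sigma^2=\mathbb E[(\sigma')^2+(\theta'-\theta)^2\mid V]$ then gives $\theta'=\theta$.

**(c)** Let $\nu_0$ be the point mass at $\mathcal N(0,2)$, and let $\nu_1$ be the law of $\mathcal N(\theta,1)$ with $\theta$ standard normal. They have the same barycenter, while $J(\nu_0)=0$ and $J(\nu_1)=\frac12\log2$.

For each $y$, the Cauchy density $\sigma/[\pi((y-\theta)^2+\sigma^2)]$ is harmonic in $(\theta,\sigma)$ on the upper half-plane. Draw the parameter of $V$ from any strictly positive density. Draw that of $V'$ uniformly, with respect to hyperbolic area, from the hyperbolic disc of radius 1 around it.

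The mean value property and conformal invariance give $\mathbb E[V'\mid V]=V$. The joint law of the parameters is equivalent to Lebesgue measure on the pairs at hyperbolic distance less than 1, which is a symmetric set. So $(V,V')$ is a nontrivial two-way martingale. □
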